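# Learning bosonic Gaussian unitaries when energy is free

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fanizza, Iyer, Lee, Mele and Mele showed that $2m+2$ queries determine an $m$-mode Gaussian unitary to any accuracy if the probes may carry arbitrary energy. We ask how many queries are necessary. At inverse-polynomial error in energy-constrained diamond distance, the answer is exactly $2m+1$. That many parallel queries with Gaussian probes suffice, while $2m$ queries fail even with adaptivity, inverse queries, non-Gaussian operations and unlimited energy. We also determine the cost of using fewer queries. With $2m-k$ queries and $k$ above a constant, the optimal Hilbert–Schmidt error in the symplectic matrix is $\Theta(k/\sqrt m)$. At constant error in the energy-constrained diamond distance, $(2-o(1))m$ queries are necessary, although order $\sqrt m$ of them can be saved. Every finite set of Gaussian unitaries can be discriminated with one query, so packing arguments give no lower bound here. We use uncertainty principles for functions whose frequencies are low-rank matrices.

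## 1 Introduction

A Gaussian unitary on $m$ bosonic modes acts on phase space by an affine map $\mathbf x\mapsto S\mathbf x+\mathbf r$ with $S$ symplectic. An experiment that identifies this map spends two resources: uses of the device, and photons per use.

Fanizza, Iyer, Lee, Mele and Mele [1] gave an efficient learning algorithm in which one resource can be traded for the other. As the probe energy grows, their query count falls to $2m+2$, whatever the target accuracy. They do not give a lower bound.

It is not clear that any lower bound should hold in this limit. A single bright probe can carry arbitrarily many bits, and its Fisher information can be arbitrarily large. One query even identifies a Gaussian unitary from any finite list of candidates (Remark 3.1). This leads to the following question.

> *If probe energy is unlimited, how many queries does it take to learn a Gaussian unitary, and what is lost with each query that is withheld?*

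### 1.1 Main results

Fix a squeezing bound $z>1$, and assume that $\|S\|_\infty\le z$. The letters $c,C$ denote positive constants that depend at most on $z$. Let $N_\diamond(m,\varepsilon,\bar n)$ be the least number of queries that achieves error $\varepsilon$, with probability $2/3$, in the diamond distance with photon-number constraint $\bar n$. The constraint enters only the metric. The learner's probes are unrestricted. Section 3 defines the model.

**Theorem 1.1 (The exact count).** *Let $0<\varepsilon\le1/4$ and $\bar n>0$.*

*(a) There is an algorithm achieving error $\varepsilon$ with $2m+1$ parallel queries, Gaussian probes and Gaussian measurements. Its energy and running time are $\mathrm{poly}(m,z,\bar n,1/\varepsilon)$.*

*(b) Every algorithm making at most $2m$ queries, to the unitary or its inverse, has worst-case success probability at most $Cm^C(\varepsilon^2/\bar n)^{1/3}$.*

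*In particular, $N_\diamond(m,\varepsilon,\bar n)=2m+1$ whenever $\varepsilon^2/\bar n\le cm^{-C}$.*

Next, let $N_2(m,\alpha)$ be the least number of queries needed to output $\tilde S$ with $\|\tilde S-S\|_2\le\alpha$ in Hilbert–Schmidt norm, again with probability $2/3$.

**Theorem 1.2 (The second-order term).** *For $0<\alpha\le\sqrt m$,*
$$2m-C(1+\alpha\sqrt m)\ \le\ N_2(m,\alpha)\ \le\ 2m+1-\lfloor c\,\alpha\sqrt m\rfloor .$$

Thus constant Hilbert–Schmidt error takes $2m-\Theta(\sqrt m)$ queries. The upper bound uses random coherent probes, and no quantum strategy improves their saving by more than a constant factor.

**Theorem 1.3 (Moderate accuracy in diamond distance).** *For $0<\varepsilon\le1/4$ and $\bar n>0$,*
$$2m-C\Big(1+\min\Big\{\frac{\varepsilon^2m}{\bar n},\,(\varepsilon m)^{2/3}\Big\}\Big)\ \le\ N_\diamond(m,\varepsilon,\bar n)\ \le\ 2m+1-\Big\lfloor\frac{c\,\varepsilon^2\sqrt m}{\bar n+1}\Big\rfloor .$$

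For fixed $\varepsilon$ and $\bar n$ this gives $N_\diamond=(2-o(1))m$, and it shows that Theorem 1.1 needs a hypothesis on the accuracy. If the metric allows one photon per mode, then $N_\diamond=2m-O(1)$ already at constant error.

### 1.2 Technical overview

**Saving queries (Section 4).** Beam splitters placed around $N$ parallel queries move the whole displacement into one port. The other $N-1$ ports reveal $S$ on a random subspace. Symplecticity then determines $S$ up to a $k\times k$ block, where $k=2m+1-N$. That block is a random compression of a traceless matrix, so it is small.

**Low-rank frequencies (Section 5).** In Cayley coordinates, a Gaussian unitary is a superposition of displacements whose phase is a quadratic polynomial. After a known factor is removed, every amplitude of an $N$-query algorithm is a superposition of plane waves with frequency matrices of rank at most $N$. A successful algorithm must have an amplitude that concentrates on a small set of parameters.

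**One missing query (Section 6).** For $N=2m$ the frequencies lie on an algebraic hypersurface. We show that this forbids concentration at inverse-polynomial scales.

**Many missing queries (Section 7).** A Laplace transform turns each amplitude into a probability distribution on complex symmetric matrices. If the frequencies have corank $k$, a symmetry argument shows that this random matrix has many small singular values, however the plane waves interfere. If the amplitude is concentrated, the distribution is smooth, and eigenvalue repulsion rules out such a cluster. The repulsion estimate is independent of the dimension, which is what makes Theorem 1.2 sharp.

### 1.3 Related work

**Bosonic tomography.** The closest work is [1]. The survey [2] records that the known bounds for Gaussian unitaries are upper bounds that are not tight. Optimal tomography of Gaussian states is studied in [3], and non-Gaussian unitaries in [4]. Wang et al. [5] reconstruct Gaussian processes from $2m+1$ distinct coherent inputs. Their count refers to probe settings, each of which is repeated. We know of no earlier lower bound on queries to Gaussian unitaries that remains valid at unbounded energy.

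Our algorithm combines the coherent probing and symplectic regularization of [1] with two standard devices: displacement sensing with two-mode squeezing [6], and concentration of a common displacement by beam splitters (see, e.g., [7]).

**Query lower bounds.** Section 5 is a continuous form of the polynomial method [8]. Chen, Childs and Hung [9] used the corresponding frequency varieties to design polynomial interpolation algorithms. Quantum matrix–vector queries were studied in [10], and lower bounds over the reals were recently proved by Childs [11] and by Augustino et al. [12]. The latter work also uses the fact that each query contributes a rank-one frequency. Wishart matrices serve as hard instances for classical matrix–vector queries in [13].

**Analytic tools.** Section 6 combines duality for constant-coefficient differential operators with the one-dimensional uncertainty principle [14] and a comparison of successive derivatives in the spirit of [15]. The Laplace transform of Section 7 is classical [16]. The identity in Lemma 7.2 is a finite-dimensional variant of a Hamilton–Jacobi equation from free probability [17].

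### 1.4 Discussion and open problems

Three questions remain open.

- For fixed $\varepsilon$ and $\bar n$, Theorem 1.3 places the possible saving between $m^{1/2}$ and $m^{2/3}$. We do not close this gap. The exponent $2/3$ comes from a linearization in Section 8, and we expect $1/2$ to be correct.
- The exponent in Theorem 1.1(b) is large, and we have not optimized it. At what accuracy does the count $2m+1$ first become necessary?
- What is the least probe energy with which $2m+1$ queries suffice?

## 2 Preliminaries

**Notation.** Throughout, $n=2m$, and $\Omega$ is the standard symplectic form. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for the trace, Hilbert–Schmidt and operator norms. The space of real symmetric $n\times n$ matrices is $\mathrm{Sym}$. Singular values are ordered increasingly, $\sigma_1\le\dots\le\sigma_n$.

### 2.1 Gaussian unitaries and Cayley coordinates

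The quadratures satisfy $[\hat{\mathbf R},\hat{\mathbf R}^\top]=i\Omega$. We put $D_{\mathbf r}=e^{-i\mathbf r^\top\Omega\hat{\mathbf R}}$, define $U_S$ by $U_S^\dagger\hat{\mathbf R}U_S=S\hat{\mathbf R}$, and write $G_{\mathbf r,S}=D_{\mathbf r}U_S$. See [18] for background.

**Fact 2.1 (Weyl representation [19]).** *For $Q\in\mathrm{Sym}$ positive definite and $\mathbf b\in\mathbb R^n$, let*
$$S_Q=(Q-\Omega)^{-1}(Q+\Omega),\qquad \mathbf r=-2(Q-\Omega)^{-1}\mathbf b,\qquad \gamma(Q)=(4\pi)^{-m}\det(Q+\Omega)^{1/2}.$$
*Then $S_Q$ is symplectic. With a suitable global phase, and between Schwartz vectors,*
$$G_{\mathbf r,S_Q}=\gamma(Q)\int_{\mathbb R^n}e^{i\xi^\top Q\xi/4+i\mathbf b^\top\xi}\,D_\xi\,d\xi. \tag{2.1}$$

We have $S_I=\Omega$ and
$$S_Q-S_{Q'}=-2(Q'-\Omega)^{-1}(Q-Q')(Q-\Omega)^{-1}\Omega. \tag{2.2}$$
Also $\|(Q-\Omega)^{-1}\|_\infty\le1/\lambda_{\min}(Q)$. We can therefore fix $\theta_0=\theta_0(z)\in(0,1/6]$ such that $\|S_Q\|_\infty\le z$ whenever $\|Q-I\|_\infty\le\theta_0$. On this set, $Q\mapsto S_Q$ is bi-Lipschitz in both $\|\cdot\|_2$ and $\|\cdot\|_\infty$, with absolute constants.

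### 2.2 Matrix analysis

Let $\mathrm{Act}\subset\mathrm{Sym}$ consist of the matrices that anticommute with $\Omega$. These are the squeezing Hamiltonians. The orthogonal projection onto $\mathrm{Act}$ is $\mathrm{act}(X)=\frac12(X+\Omega X\Omega)$, and $\|[\Omega,X]\|_2=2\|\mathrm{act}(X)\|_2$. For any complex matrix $B$, sums over orthonormal bases satisfy
$$\sum_{E\in\mathrm{Sym}}EBE=\tfrac12\big(\mathrm{Tr}(B)I+B^\top\big), \tag{2.3}$$
$$\sum_{E\in\mathrm{Act}}EBE=\tfrac14\big(\mathrm{Tr}(B)I+\mathrm{Tr}(B\Omega)\Omega+B^\top+\Omega^\top B^\top\Omega\big). \tag{2.4}$$
The second identity follows from the first by replacing one factor $E$ with $\mathrm{act}(E)$.

We count the singular values below $\eta$ with the smooth function
$$\kappa_\eta(Y)=\sum_j\frac{\eta^2}{\sigma_j(Y)^2+\eta^2}.$$

We use two standard facts. The first is the Siegel integral [16]: for $s\ge0$ and complex symmetric $Z$ with $\mathrm{Re}\,Z\succ0$,
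$$\int_{X\succ0}e^{-\mathrm{Tr}(ZX)}(\det X)^s\,dX=\mathrm{const}\cdot(\det Z)^{-s-(n+1)/2}. \tag{2.5}$$
The second is the Brascamp–Lieb inequality [20]: a probability density $e^{-\Phi}$ on a convex set with $\nabla^2\Phi\succeq\lambda I$ satisfies $\mathrm{Var}(g)\le\lambda^{-1}\mathbb E|\nabla g|^2$.

### 2.3 Energy-constrained diamond distance

Let $d_{\bar n}(G,G')$ be the supremum of the trace distance between the outputs of $G$ and $G'$. The supremum is over inputs, possibly entangled with a reference, with mean photon number at most $\bar n$. We need comparisons with the parameters that do not depend on $m$.

**Lemma 2.2 (Distance and parameters).** *Let $G=G_{\mathbf r,S}$ and $G'=G_{\mathbf r',S'}$, with $\|S\|_\infty\le z$.*

*(a) $d_{\bar n}(G,G')\le C\sqrt{\bar n+1}\,\big(\|S-S'\|_2^{1/2}+|\mathbf r-\mathbf r'|\big)$.*

*(b) If $d_{\bar n}(G,G')\le\varepsilon\le1/2$, then*
$$\|S-S'\|_\infty\le C\varepsilon^2/\bar n,\qquad|\mathbf r-\mathbf r'|\le C\varepsilon/\sqrt{\bar n},\qquad\|[\Omega,S^{-1}S']\|_2\le C\varepsilon .$$

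Part (a) is a dimension-free form of bounds in [21]. Both parts are proved in Appendix A.

## 3 The tomography problem with unbounded energy

An $N$-query algorithm acts on $L^2(\mathbb R^m)\otimes\mathcal K$, where $\mathcal K$ is any separable Hilbert space. It starts from an arbitrary unit vector and alternates arbitrary unitaries with $N$ queries. A query applies $G$ or $G^\dagger$ to the first factor, and a qubit of $\mathcal K$ may control this choice. Finally, the algorithm measures in an orthonormal basis $\{e\}$ and outputs an estimate determined by $e$.

Randomness and intermediate measurements are covered by purification. A continuous output can be rounded at an arbitrarily small cost in accuracy, and unused queries can be applied to idle modes.

**Problem (Tomography with unbounded energy).**

- **Given:** queries to $G=G_{\mathbf r,S}$ with $\|S\|_\infty\le z$ and an arbitrary global phase.
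- **Using:** at most $N$ queries, with no limit on energy.
- **Outputs:** with probability at least $2/3$ for every such $G$, a Gaussian unitary $\tilde G$ with $d_{\bar n}(G,\tilde G)\le\varepsilon$.

The least feasible $N$ is $N_\diamond(m,\varepsilon,\bar n)$. Asking instead for a matrix $\tilde S$ with $\|\tilde S-S\|_2\le\alpha$ defines $N_2(m,\alpha)$. Our algorithms use forward queries only.

**Remark 3.1 (Finite families are easy).** Take any finite set of distinct pairs $(\mathbf r,S)$. Probe with halves of strongly two-mode-squeezed states, displaced by a very long generic vector. The squeezing separates pairs with equal $S$, and the displacement separates pairs with different $S$. The outputs can be made arbitrarily close to orthogonal, so one query suffices. Hard instances must therefore be infinite.

## 4 Learning with $2m+1-k$ queries

**Proposition 4.1.** *Let $0\le k\le m$ and $\alpha>0$, with $k\le c\,\alpha\sqrt m$. With $N=2m+1-k$ parallel queries, one can find a symplectic $\tilde S$ such that $\|\tilde S-S\|_2\le\alpha$ with probability $5/6$. If $\alpha\le1$, the same queries also give $\tilde{\mathbf r}$ with $|\tilde{\mathbf r}-\mathbf r|\le C\sqrt\alpha$, with overall probability $2/3$.*

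*Proof.* *Step 1 (Isolating the displacement).* Choose $O\in\mathrm O(N)$ with first row $(1,\dots,1)/\sqrt N$. The passive transformation $O\otimes I$ commutes with $I\otimes S$ and maps $(\mathbf r,\dots,\mathbf r)$ to $(\sqrt N\mathbf r,0,\dots,0)$. It therefore conjugates $G^{\otimes N}$ into
$$G_{\sqrt N\mathbf r,S}\otimes U_S^{\otimes(n-k)}.$$

*Step 2 (Random probes).* Let $(V'\ V)$ be a Haar-random orthogonal matrix, where $V$ has $k$ columns. Send coherent states, whose means are the columns of $\beta V'$, through the last $n-k$ ports. Heterodyne detection gives $SV'$ with root-mean-square Hilbert–Schmidt error at most $nz/\beta$.

The missing part $Y=SV$ solves the linear system
$$(SV')^\top\Omega\,Y=V'^\top\Omega V .$$
The kernel of $(SV')^\top\Omega$ is the range of $S\Omega V$. Hence the least-norm solution differs from $SV$ by the orthogonal projection of $SV$ onto that range. Since $\sigma_{\min}(S\Omega V)\ge1/z$, this difference has norm at most $z\|V^\top BV\|_2$, where $B=\Omega^\top S^\top S$.

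Now $\mathrm{Tr}B=0$ and $\|B\|_2^2\le nz^4$. For distinct columns $v,v'$ of $V$,
$$\mathbb E(v^\top Bv)^2=\frac{\mathrm{Tr}B^2+\|B\|_2^2}{n(n+2)}\le\frac{z^4}{m},\qquad\mathbb E(v'^\top Bv)^2\le\frac{\|B\|_2^2}{n(n-1)}\le\frac{z^4}{m}.$$
With exact data, we thus recover $S$ with root-mean-square error at most $z^3k/\sqrt m$.

The least-norm solution is continuous in the data, and the allowed $S$ form a compact set. So a sufficiently large $\beta$ adds arbitrarily little error. Replacing the estimate by a nearest symplectic matrix at most doubles the error. Markov's inequality gives the first claim.

*Step 3 (Reading the displacement).* Send halves of $m$ two-mode squeezed vacua through the first port, and store the output until $\tilde S$ is known. Let $\hat{\mathbf R}_0$ be the reference quadratures, and let $\Sigma$ flip the signs of the momenta. Choose the squeezing so that $\hat{\mathbf R}-\Sigma\hat{\mathbf R}_0$ has second-moment matrix $\alpha I$. The second-moment matrix of $\hat{\mathbf R}_0$ is then at most $I/\alpha$.

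Because $\Sigma\Omega\Sigma=-\Omega$ and $\tilde S$ is symplectic, the components of
$$\hat{\mathbf R}_{\rm out}-\tilde S\Sigma\hat{\mathbf R}_0=\sqrt N\mathbf r+S(\hat{\mathbf R}-\Sigma\hat{\mathbf R}_0)+(S-\tilde S)\Sigma\hat{\mathbf R}_0$$
commute. Measure them and divide by $\sqrt N$. If Step 2 succeeded, the root-mean-square error is at most $(z\sqrt{n\alpha}+\sqrt\alpha)/\sqrt N\le3z\sqrt\alpha$. Markov's inequality finishes the proof. ∎

For $k=0$ the algorithm is efficient. The regularization of [1, Section 4.3] turns an estimate with operator-norm error $\tau<1/(4z+2)$ into a symplectic matrix with error at most $9z^2\tau$, in polynomial time. It can replace the nearest symplectic matrix in Step 2, and then $\beta=\mathrm{poly}(m,z,1/\alpha)$ suffices.

## 5 Amplitudes of query algorithms

Let $\mathcal V_N$ be the linear span of the plane waves
$$(Q,\mathbf b)\mapsto e^{i\mathrm{Tr}(HQ)/4+i\mu^\top\mathbf b},\qquad(H,\mu)=\sum_{j=1}^N\pm(\xi_j\xi_j^\top,\xi_j),\quad\xi_j\in\mathbb R^n. \tag{5.1}$$

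**Lemma 5.1 (From non-concentration to lower bounds).** *Let $w$ be a finite measure on $\{(Q,\mathbf b):Q\succeq I/2\}$, and let $\pi$ be the probability measure proportional to $\gamma^{-2N}w$. Suppose that an $N$-query algorithm succeeds with probability at least $p$ throughout a set $\mathcal P$ of parameters. Let $\mathcal B_e\subseteq\mathcal P$ be the set on which outcome $e$ gives a correct answer. If*
$$\int_{\mathcal B_e}|f|^2dw\le\delta\int|f|^2dw\qquad\text{for all }e\text{ and all }f\in\mathcal V_N,$$
*then $p\,\pi(\mathcal P)\le\delta$.*

*Proof.* Normalize so that $\pi=\gamma^{-2N}w$, and let $\psi_e(Q,\mathbf b)$ be the amplitude of $e$. Replace $G$ by $\Pi G\Pi$, where $\Pi$ projects onto finitely many Fock states. As $\Pi$ increases to the identity, the modified amplitude converges pointwise to $\psi_e$ and stays bounded by one. So it converges in $L^2(\pi)$.

The modified amplitude is a homogeneous polynomial of degree $N$ in the Fock matrix elements of $G$ and their conjugates. By (2.1), it is $\gamma^N$ times a finite sum of integrals of the waves (5.1) against Schwartz functions of $(\xi_1,\dots,\xi_N)$. Hence $f_e=\psi_e/\gamma^N$ lies in the $L^2(w)$-closure of $\mathcal V_N$, and
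$$p\,\pi(\mathcal P)\le\sum_e\int_{\mathcal B_e}|f_e|^2dw\le\delta\sum_e\int|\psi_e|^2d\pi=\delta.\qquad∎$$

## 6 Frequencies on a hypersurface

**Lemma 6.1 (Uncertainty principle for a hypersurface).** *Let $P\neq0$ be a real polynomial of degree at most $D$ on $\mathbb R^d$. Let $f$ be a finite linear combination of waves $e^{i\xi\cdot x}$ with $\xi\in\mathbb R^d$ and $P(\xi)=0$. If $\mathcal B$ has $\ell_\infty$-diameter at most $\rho$, and $\mathcal B^+=\overline{\mathcal B}+[-\ell,\ell]^d$, then*
$$\int_{\mathcal B}|f|^2\le C(dD)^5(\rho/\ell)^{2/3}\int_{\mathcal B^+}|f|^2 .$$

*Proof.* Rescale so that $\ell=1$. We may assume $0<\rho\le1$. Put $u=\mathbf 1_{\mathcal B}f$. We approximate $u$ by a function that is supported in $\mathcal B^+$ and orthogonal to $f$.

*Step 1 (Good frequencies).* For $\theta>0$, define
$$\mathcal Z=\{\xi:|\nabla^{j+1}P(\xi)|\le\theta|\nabla^jP(\xi)|\text{ for }0\le j<D\},$$
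using Euclidean norms of the derivative tensors. Some $\nabla^jP$ is a nonzero constant, so $1/P$ is bounded on $\mathcal Z$.

For a real univariate polynomial $p$ of degree at most $D$, the inequality $|p'|>\theta|p|$ holds only within distance $D/\theta$ of a complex root. It therefore holds on a set of length at most $2D^2/\theta$. For a vector $\mathbf p$ of such polynomials, the corresponding bound is $4D^2/\theta$. Indeed, wherever $|\mathbf p'|>\theta|\mathbf p|$, the same inequality holds with probability at least $1/2$ for the inner product of $\mathbf p$ with a standard Gaussian vector.

The complement $\mathcal Z^c$ is covered by the $dD$ sets $\{|\partial_i\nabla^jP|>\theta d^{-1/2}|\nabla^jP|\}$. Such a set meets each line in direction $i$ in length at most $4D^2\sqrt d/\theta$. On each of these lines, $\hat u$ is the Fourier transform of a function supported in an interval of length $\rho$, so $\sup|\hat u|^2\le\rho\int|\hat u|^2$ there. Hence every translate of $\mathcal Z^c$ carries at most a fraction $4d^{3/2}D^3\rho/\theta$ of $\|\hat u\|^2$.

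*Step 2 (An approximate inverse of $P$).* Put $a=2D+2$. Let $\zeta\in\mathbb R^d$ have independent coordinates with density proportional to $(\sin(t/a)/(t/a))^a$. Its characteristic function is supported in $[-1,1]^d$. For $1\le j\le D$ we have $\mathbb E|\zeta|^j\le K^j$ with $K=CdD^{3/2}$, because $\int|x|^j(\sin x/x)^a\,dx\le4$ and $\int(\sin x/x)^a\,dx\ge c/\sqrt a$. Define the bounded function
$$g(\xi)=\mathbb E\,\frac{\mathbf 1_{\mathcal Z}(\xi+\zeta)}{P(\xi+\zeta)} .$$
If $\xi+\zeta\in\mathcal Z$, Taylor expansion at that point gives $|P(\xi)/P(\xi+\zeta)-1|\le\sum_{j=1}^D(\theta|\zeta|)^j/j!$. Thus, for $\theta K\le1$,
$$|1-P(\xi)g(\xi)|\le\Pr[\xi+\zeta\notin\mathcal Z]+2\theta K .$$

*Step 3 (Duality).* Define $v\in L^2$ by $\hat v=Pg\hat u$. The inverse Fourier transform of $g$ is supported in $[-1,1]^d$, so $v$ is supported in $\mathcal B^+$. Since $\hat v$ vanishes on $\{P=0\}$, we have $\int\bar fv=0$. Therefore
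$$\|u\|^2=\int\bar f(u-v)\le\|u-v\|\,\|f\|_{L^2(\mathcal B^+)}.$$
Steps 1 and 2 give $\|u-v\|^2\le8\big(d^{3/2}D^3\rho/\theta+\theta^2K^2\big)\|u\|^2$. Take $\theta=\rho^{1/3}/K$. ∎

## 7 Frequencies of corank $k$

We first show that a smooth distribution on symmetric matrices rarely produces many small singular values. We then show that low-rank frequencies force many small singular values.

### 7.1 Smooth distributions have few small singular values

**Proposition 7.1 (Repulsion).** *Let $M\in\mathrm{Sym}$ have a smooth probability density $\varrho$ with $\int\|\nabla_{\rm Act}\varrho\|_2\le2\rho$. Then, for every complex symmetric $Y_0$ and all $\eta_0,k>0$,*
$$\Pr\big[\kappa_{\eta_0}(M+Y_0)\ge k\big]\le C\Big(\frac1k+\frac{\rho\,\eta_0}{k^{3/2}}\Big).$$

The proof uses a regularized log-determinant. Let $\mathcal U=\{p=(x,y,a,\omega)\in\mathbb R^4:|\omega|<a\}$. For complex symmetric $Y$ and $p\in\mathcal U$, put
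$$Y_p=Y+(x+iy)I,\qquad\mathbf e=aI+i\omega\Omega\succ0,$$
$$\mathbf K=\begin{pmatrix}\mathbf e&Y_p\\-\bar Y_p&\bar{\mathbf e}\end{pmatrix},\qquad h(Y;p)=\tfrac12\log\det\mathbf K .$$
The Hermitian part of $\mathbf K$ is positive definite, and $\|\mathbf K^{-1}\|_\infty\le(a-|\omega|)^{-1}$. With $\tilde Y=\mathbf e^{-1/2}Y_p\bar{\mathbf e}^{-1/2}$, which is symmetric,
$$h=\log\det\mathbf e+\tfrac12\log\det(I+\tilde Y^*\tilde Y). \tag{7.1}$$
Using subscripts for partial derivatives, define
$$q(Y;p)=-h_x^2+h_y^2+h_a^2+h_\omega^2 .$$

**Lemma 7.2 (The Laplacian of $h$).** *We have $|h_\omega|\le h_a$. The Laplacian in $Y$ along the real space $\mathrm{Act}$ satisfies*
$$|4\Delta_{\rm Act}h-q|\le\|\mathbf K^{-1}\|_2^2 .$$

*Proof.* Block inversion gives $\mathbf K^{-1}=\left(\begin{smallmatrix}J&B\\-\bar B&\bar J\end{smallmatrix}\right)$, with $J$ Hermitian positive definite and $B$ symmetric. Differentiating,
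$$h_a=\mathrm{Tr}J,\qquad h_\omega=\mathrm{Tr}(iJ\Omega),\qquad h_x+ih_y=-\mathrm{Tr}B .$$
The first claim follows from $J\succ0$. For $E\in\mathrm{Sym}$,
$$\partial_E^2h=\mathrm{Tr}(JE\bar JE)-\mathrm{Re}\,\mathrm{Tr}(BEBE).$$
Sum over $E$ using (2.4) and $\mathrm{Tr}(B\Omega)=0$. The products of two traces contribute $q/4$. The remaining terms have absolute value at most $\frac12(\|J\|_2^2+\|B\|_2^2)=\frac14\|\mathbf K^{-1}\|_2^2$. ∎

The expression $q$ is indefinite and can vanish at a given $p$. The next lemma shows that it cannot be small everywhere.

**Lemma 7.3 (No global cancellation).** *There is a finite set $\mathcal F\subset\mathcal U$, independent of $n$, with the following property. Suppose that $\Lambda>0$ and*
$$\#\{j:\sigma_j(Y)\le2\}\ge\Lambda,\qquad\#\{j:\sigma_j(Y)\le s\}\le8\Lambda s^{3/4}\quad\text{for all }s\ge1.$$
*Then $|q(Y;p)|\ge c\Lambda^2$ for some $p\in\mathcal F$.*

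*Proof.* At $p_0=(0,0,1,0)$ we have $h_a=\kappa_1(Y)\ge\Lambda/5$, and a dyadic sum gives
$$\|\mathbf K^{-1}\|_1=2\sum_j(1+\sigma_j^2)^{-1/2}\le C\Lambda .$$
By the resolvent identity, a bound of this form holds on each compact subset of $\mathcal U$. Hence all $p$-derivatives of $h/\Lambda$ of positive order are locally bounded, uniformly in $n$, $Y$ and $\Lambda$.

We also need a growth bound. Differentiate (7.1) under scaling of $\mathbf e$, and use $\sigma_j(\tilde Y)\ge(\sigma_j(Y)-|p|)/(2|p|)$. For $|p|\ge1$ this gives
$$ah_a+\omega h_\omega=\mathrm{Tr}(I+\tilde Y^*\tilde Y)^{-1}\le C\Lambda|p|^{3/4}. \tag{7.2}$$

Suppose that the lemma fails. Then there is a sequence of admissible triples $(n,Y,\Lambda)$ along which $q/\Lambda^2\to0$ on a countable dense subset of $\mathcal U$. Along a subsequence, $\nabla_ph/\Lambda$ converges in $C^1_{\rm loc}$ to a vector field $g$. The limit has a symmetric Jacobian, and its components satisfy
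$$g_x^2=g_y^2+g_a^2+g_\omega^2,\qquad|g_\omega|\le g_a,\qquad g_a(p_0)\ge1/5 .$$

Follow the flow $\dot p=(-g_x,g_y,g_a,g_\omega)$ from $p_0$. By symmetry of the Jacobian,
$$\dot g=\tfrac12\nabla(-g_x^2+g_y^2+g_a^2+g_\omega^2)=0 .$$
So $g$ is constant along the trajectory, which is a ray. The ray stays in $\mathcal U$ because $|g_\omega|\le g_a$. Along it, $ag_a+\omega g_\omega$ grows linearly in $|p|$, contradicting (7.2). ∎

*Proof of Proposition 7.1.* We may assume that $k$ exceeds a large constant.

*Step 1 (Choosing a scale).* Write $Y=M+Y_0$ and
$$\Xi(Y)=\max_j\frac{j}{(\sigma_j(Y)+\eta_0)^{3/4}} .$$
The function $\log\Xi$ is $\eta_0^{-1}$-Lipschitz. For $s\ge\eta_0$ we have $\#\{j:\sigma_j\le s\}\le2\Xi s^{3/4}$, so $\kappa_{\eta_0}(Y)\le C\Xi\eta_0^{3/4}$. Thus $\kappa_{\eta_0}(Y)\ge k$ implies $\Xi_l\le\Xi\le2\Xi_l$ for some $l\ge0$, where $\Xi_l=2^lck\,\eta_0^{-3/4}$.

For a maximizing $j$, choose $\eta=2^i\eta_0$ with $\eta\le\sigma_j+\eta_0<2\eta$. Then $Y/\eta$ satisfies the hypotheses of Lemma 7.3 with
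$$\Lambda=\Xi_l\,\eta^{3/4}=ck\,2^{l+3i/4}\ge1 .$$
Since $q(Y;\eta p)=\eta^{-2}q(Y/\eta;p)$, the event in the proposition is covered by the events
$$\mathcal E_{l,i,p}=\big\{\Xi\le2\Xi_l,\ |q(Y;\eta p)|\ge c\Lambda^2/\eta^2\big\},\qquad l,i\ge0,\quad p\in\mathcal F .$$

*Step 2 (Integration by parts).* Fix $l,i,p$, and evaluate $h$, $q$ and $\mathbf K$ at $\eta p$. On $\{\Xi\le4\Xi_l\}$ we have $\|\mathbf K^{-1}\|_\infty\le C/\eta$ and $\|\mathbf K^{-1}\|_1\le C\Lambda/\eta$, as in the proof of Lemma 7.3. Hence $\|\mathbf K^{-1}\|_2\le C\sqrt\Lambda/\eta$. On this set, taking gradients in $M$,
$$\|\nabla h\|_2\le C\sqrt\Lambda/\eta,\qquad\|\nabla q\|_2\le C\Lambda^{3/2}/\eta^3,\qquad|4\Delta_{\rm Act}h-q|\le C\Lambda/\eta^2 .$$

Let $\chi$ be a Lipschitz cutoff with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[4,\infty)$. Put
$$\phi=\chi(\Xi/\Xi_l)\tanh(\eta^2q/\Lambda^2).$$
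Then $|\phi|\le1$, and $\phi$ is $C/\eta_0$-Lipschitz. Moreover $q\phi\ge0$ everywhere, and $q\phi\ge c\Lambda^2/\eta^2$ on $\mathcal E_{l,i,p}$. Integration by parts gives
$$\mathbb E[\phi\,\Delta_{\rm Act}h]=-\int\big\langle\nabla_{\rm Act}h,\ \varrho\,\nabla_{\rm Act}\phi+\phi\,\nabla_{\rm Act}\varrho\big\rangle\le C\frac{\sqrt\Lambda}{\eta}\Big(\frac1{\eta_0}+\rho\Big).$$
Consequently,
$$\Pr[\mathcal E_{l,i,p}]\le\frac C\Lambda+\frac{C\eta}{\Lambda^{3/2}}\Big(\frac1{\eta_0}+\rho\Big)\le C\Big(\frac{2^{-l-3i/4}}{k}+\frac{1+\rho\eta_0}{k^{3/2}}\,2^{-3l/2-i/8}\Big).$$
Sum over $l$, $i$ and $p$. ∎

### 7.2 Low-rank frequencies force small singular values

For the rest of this section, let $N=n-k$ with $1\le k\le n$, and set
$$t=16n,\qquad\eta=\sqrt{k/t}.$$
Let $\mathcal D=\{W\in\mathbb C^{n\times n}:W=W^\top,\ \|W\|_\infty<1\}$, with measure $d\lambda=\det(I-W^*W)^t\,dW$. Let $\mathcal A\subset L^2(\lambda)$ be the closed subspace of holomorphic functions.

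For a real orthogonal projector $\Pi$ of rank $k$, let $\mathcal A_\Pi\subset\mathcal A$ consist of the functions that depend only on the block $\Pi^\perp W\Pi^\perp$.

**Lemma 7.4 (Forced cluster).** *Every $F$ in the span of all the spaces $\mathcal A_\Pi$ satisfies*
$$\int_{\{\kappa_\eta(W)<k/4\}}|F|^2d\lambda\le\frac{24}{k^2}\int|F|^2d\lambda .$$

*Proof.* First let $F\in\mathcal A_\Pi$, and condition on $\Pi^\perp W\Pi^\perp$. Whatever $F$ is, the other entries have density proportional to $e^{-\Phi}$ on a convex set, where
$$\Phi=-t\log\det(I-W^*W)=t\sum_{j\ge1}\frac{\mathrm{Tr}(W^*W)^j}{j}.$$
Each term is convex, and the first gives $\nabla^2\Phi\succeq2tI$. Write $\kappa=\kappa_\eta(W)=\eta^2\,\mathrm{Tr}R$, where $R=(W^*W+\eta^2I)^{-1}$.

*Step 1 (The mean).* The vector field $\Gamma=WR\Pi+(WR\Pi)^\top$ is symmetric and vanishes in the conditioned block. With $\partial$ denoting holomorphic derivatives, $\partial_E(WR)=\eta^2R^\top ER$. The divergence of $\Gamma$ along the slice equals its divergence on all symmetric matrices, since $\Gamma$ is everywhere tangent to the slices. By (2.3), this divergence is
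$$\eta^2\big(\mathrm{Tr}R\;\mathrm{Tr}(R\Pi)+\mathrm{Tr}(R^2\Pi)\big)\le\frac{k(\kappa+1)}{\eta^2}=t(\kappa+1).$$
On the other hand,
$$\partial_\Gamma\Phi=2t\,\mathrm{Tr}\big((I-W^*W)^{-1}W^*WR\,\Pi\big)\ge2t\,\mathrm{Tr}\big((I-\eta^2R)\Pi\big)\ge2t(k-\kappa).$$
The density vanishes on the boundary, so the divergence and $\partial_\Gamma\Phi$ have equal expectations. Thus $\mathbb E\kappa\ge(2k-1)/3\ge k/3$.

*Step 2 (The variance).* We have $\|\nabla\kappa\|_2^2=\sum_j4\eta^4\sigma_j^2(\sigma_j^2+\eta^2)^{-4}\le\kappa/\eta^2$. Brascamp–Lieb gives $\mathrm{Var}\,\kappa\le\mathbb E\kappa/(2k)$. By Chebyshev's inequality,
$$\Pr[\kappa<k/4]\le\frac{16\,\mathrm{Var}\,\kappa}{(\mathbb E\kappa)^2}\le\frac{24}{k^2}.$$
This proves the lemma for $F\in\mathcal A_\Pi$.

*Step 3 (Superpositions).* Let $\mathsf T$ be the compression to $\mathcal A$ of multiplication by $\mathbf 1_{\{\kappa<k/4\}}$. It commutes with the unitary maps $F(W)\mapsto F(UWU^\top)$, for $U\in\mathrm U(n)$. Taylor expansion shows that $\mathcal A_\Pi$ is the fixed space of the subgroup $\{e^{i\varphi\Pi}:\varphi\in\mathbb R\}$. Therefore $\mathsf T$ preserves $\mathcal A_\Pi$, and its restriction has norm at most $24/k^2$.

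It follows that every $\mathcal A_\Pi$ lies in the spectral subspace of $\mathsf T$ for the interval $[0,24/k^2]$. This subspace does not depend on $\Pi$, so it contains their span. ∎

### 7.3 Combining the two estimates

Put $s=t+(n+1)/2$, and define the Wishart weight $w(X)=(\det X)^se^{-2\mathrm{Tr}X}$ on $\{X\succ0\}$.

**Proposition 7.5 (Uncertainty principle for corank $k$).** *Let $f$ be a finite linear combination of waves $e^{i\mathrm{Tr}(HX)}$ with $H\in\mathrm{Sym}$ of rank at most $n-k$. Let $\hat X\in\mathrm{Sym}$, and let $L$ be a real matrix with $\|L^{-1}\|_\infty\le3$. If $\mathcal B$ is a bounded set on which*
$$\|\mathrm{act}(L^\top(X-\hat X)L)\|_2\le\rho,$$
*then*
$$\int_{\mathcal B}|f|^2w\le\frac Ck\Big(1+\frac{\rho}{\sqrt n}\Big)\int|f|^2w .$$

*Proof.* *Step 1 (An isometry).* For $u\in L^2(w)$ and $Z=A+iM$, with $A\succ0$ and $M\in\mathrm{Sym}$, let
$$\mathcal Lu(Z)=\int_{X\succ0}u(X)\,e^{-\mathrm{Tr}((Z+I)X)}(\det X)^s\,dX .$$
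Apply Plancherel's theorem in $M$, and then (2.5) in $A$. This gives
$$\iint|\mathcal Lu|^2(\det A)^t\,dA\,dM=\mathrm{const}\cdot\int|u|^2w .$$

Now substitute $W=(Z-I)(Z+I)^{-1}\in\mathcal D$. The real Jacobian is proportional to $|\det(Z+I)|^{-2(n+1)}$, and $\det(I-W^*W)=4^n\det A\,|\det(Z+I)|^{-2}$. Hence, with $\nu=t+n+1$ and a suitable constant,
$$u\mapsto F_u(W)=\mathrm{const}\cdot\det(Z+I)^\nu\,\mathcal Lu(Z)$$
is an isometry from $L^2(w)$ into $\mathcal A$.

*Step 2 (The image of $f$).* By (2.5), the wave $e^{i\mathrm{Tr}(HX)}$ is mapped to a multiple of $\det\big(I-\frac i2H(I-W)\big)^{-\nu}$. This function lies in $\mathcal A_\Pi$ whenever $H\Pi=0$. So Lemma 7.4 applies to $F_f$.

*Step 3 (The image of the localized part).* Let $u=\mathbf 1_{\mathcal B}f$, and draw $W$ from the probability measure proportional to $|F_u|^2\lambda$. Since $Z-I=2W(I-W)^{-1}$ and $\|I-W\|_\infty\le2$,
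$$\big((Z-I)^*(Z-I)+\eta^2I\big)^{-1}\succeq\tfrac14(I-W)(W^*W+\eta^2I)^{-1}(I-W)^* .$$
Take traces and use $(1-\sigma)^2\ge\frac12-\sigma^2$. We obtain
$$\kappa_\eta(Z-I)\ge\frac{\eta^2}{4}\sum_j\frac{(1-\sigma_j(W))^2}{\sigma_j(W)^2+\eta^2}\ge\frac{\kappa_\eta(W)}8-\frac k{64}.$$
On the event $\mathcal E=\{\kappa_\eta(W)\ge k/4\}$, we therefore have $\kappa_\eta\big(L^{-1}(Z-I)L^{-\top}\big)\ge k/(64\cdot81)$.

Condition on $A$. Then $L^{-1}(Z-I)L^{-\top}=i(M'+Y_0)$, where $Y_0$ is fixed and $M'=L^{-1}ML^{-\top}$. The variable $M'$ is Fourier dual to $X'=L^\top(X-\hat X)L$. Its density is $\varrho=|\hat v|^2$, where $v$ is a unit vector in $L^2$ with bounded support contained in $\{\|\mathrm{act}(X')\|_2\le\rho\}$. By Cauchy–Schwarz and Plancherel, $\int\|\nabla_{\rm Act}\varrho\|_2\le2\rho$. Proposition 7.1 now gives
$$\Pr[\mathcal E]\le\delta:=\frac Ck\Big(1+\frac\rho{\sqrt n}\Big).$$

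*Step 4 (Near-orthogonality).* Split the inner product over $\mathcal E$ and its complement. Steps 2 and 3 give
$$\|u\|^2=\langle F_u,F_f\rangle\le\big(\sqrt\delta+\sqrt{24}/k\big)\|u\|\,\|f\|,$$
with norms in $L^2(w)$. The proposition follows. ∎

## 8 End-to-end bounds

### 8.1 The hard distribution has bounded squeezing

For Theorems 1.2 and 1.3, fix $0<\theta\le\theta_0$ and use the instances
$$\mathbf b=0,\qquad Q=I+\frac{\theta X}{40n},\qquad X\succ0, \tag{8.1}$$
with the weight $w$ of Section 7.3. Let $\mathcal P=\{X\succ0:\|X\|_\infty\le40n\}$. On $\mathcal P$ we have $\|S_Q\|_\infty\le z$.

**Lemma 8.1.** *The probability measure $\pi\propto\gamma^{-2N}w$ satisfies $\pi(\mathcal P)\ge1-e^{-5n}$.*

*Proof.* The function $\gamma$ increases under positive rank-one updates of $Q$, because $(Q+\Omega)^{-1}$ has positive definite symmetric part.

Fix a unit vector $v$, and take it as the first basis vector. Write $X=x\,yy^\top+(0\oplus X')$, where $x=v^\top Xv$, $y_1=1$ and $X'\succ0$. This change of variables has Jacobian proportional to $x^{n-1}$, and $\det X=x\det X'$. Given $y$ and $X'$, the density of $x$ is $x^{s+n-1}e^{-2x}$ times a nonincreasing function. So $x$ is stochastically dominated by a Gamma variable with shape $s+n\le18n$ and rate $2$. It follows that
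$$\Pr[x>20n]\le2^{18n}e^{-20n}.$$
A $1/4$-net of the sphere has at most $9^n$ points, and $\|X\|_\infty$ is at most twice the maximum of $v^\top Xv$ over the net. A union bound completes the proof. ∎

### 8.2 Proofs of the main theorems

*The upper bounds.* The upper bound in Theorem 1.2 is Proposition 4.1. For Theorem 1.3, take $\alpha=c\varepsilon^2/(\bar n+1)$ and apply Lemma 2.2(a). The same choice with $k=0$ gives Theorem 1.1(a), since the constants involved depend polynomially on $z$. ∎

*Proof of Theorem 1.1(b).* Let $N=n$. For a frequency (5.1), the $(n+1)\times(n+1)$ matrix
$$\sum_{j=1}^N\pm\binom1{\xi_j}\binom1{\xi_j}^{\!\top}$$
is singular. Hence all frequencies are zeros of the nonzero polynomial
$$P(H,\mu)=\prod_{a=-n}^{n}\det\begin{pmatrix}a&\mu^\top\\ \mu&H\end{pmatrix}.$$
Its degree $D$ and the number of parameters $d=n(n+3)/2$ are both $O(m^2)$.

Let $w$ be Lebesgue measure on the cube of half-side $\ell_0=c/n^3$ centered at $(Q,\mathbf b)=(I,0)$. On this cube, $\|S_Q\|_\infty\le z$ and $|\mathbf r|\le1$. Moreover $\gamma^{-2N}$ varies by a factor of at most $2$, because
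$$N\,|\log\det(Q+\Omega)-\log\det(I+\Omega)|\le2N\|Q-I\|_1\le2n^3\ell_0 .$$
The concentric cube $\mathcal P$ of half-side $\ell_0(1-1/d)$ therefore has $\pi(\mathcal P)\ge1/8$.

We may assume $\varepsilon^2\le\bar n$. Any two instances in $\mathcal B_e$ are within $d_{\bar n}$-distance $2\varepsilon$. By Lemma 2.2(b), equation (2.2) and $\mathbf b=-\frac12(Q-\Omega)\mathbf r$, the set $\mathcal B_e$ has diameter at most $C\varepsilon/\sqrt{\bar n}$. Apply Lemma 6.1 with $\ell=\ell_0/d$, so that $\mathcal B_e^+$ lies in the larger cube. The hypothesis of Lemma 5.1 then holds with $\delta=Cm^C(\varepsilon^2/\bar n)^{1/3}$. ∎

*Proof of the lower bound in Theorem 1.2.* Suppose that $N=n-k$ queries suffice, with $k\ge1$. Use (8.1) with $\theta=\theta_0$. Restricted to these instances, the functions in $\mathcal V_N$ have the form required by Proposition 7.5.

By (2.2), each $\mathcal B_e$ has Hilbert–Schmidt diameter at most $\rho=C\alpha n$ in the variable $X$. Proposition 7.5 with $L=I$, together with Lemmas 5.1 and 8.1, gives
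$$\frac12\le\frac Ck\big(1+\alpha\sqrt n\big).\qquad∎$$

*Proof of the lower bound in Theorem 1.3.* By Lemma 2.2(b), an $\varepsilon$-accurate output satisfies $\|\tilde S-S\|_2\le C\sqrt n\,\varepsilon^2/\bar n$. The preceding proof holds for every $\alpha>0$, so it gives the first term in the minimum.

For the second term, suppose that $N=n-k$ queries suffice, and use (8.1) with $\theta$ to be chosen. Fix an instance $\hat Q$ in a nonempty $\mathcal B_e$, and put $L=(\hat Q-\Omega)^{-1}$. Then $\|L^{-1}\|_\infty\le3$. For any instance $Q$ in $\mathcal B_e$, define
$$T=S_{\hat Q}^{-1}S_Q,\qquad\Gamma=\tfrac12(T-I)\Omega,\qquad\Delta=L^\top(Q-\hat Q)L .$$
By (2.2), $\Gamma=L^\top(Q-\hat Q)(Q-\Omega)^{-1}$. Hence $\|\Gamma\|_\infty,\|\Delta\|_\infty\le\theta$ and $\Delta=\Gamma+\Gamma(\hat Q+\Omega)\Delta$. Taking the commutator with $\Omega$ gives
$$[\Omega,\Delta]=[\Omega,\Gamma]\big(I+(\hat Q+\Omega)\Delta\big)+\Gamma[\Omega,\hat Q]\Delta+\Gamma(\hat Q+\Omega)[\Omega,\Delta].$$

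We bound the three terms in Hilbert–Schmidt norm. The first is at most $C\varepsilon$ by Lemma 2.2(b). The second is at most $2\theta^3\sqrt n$. The third is at most $\frac12\|[\Omega,\Delta]\|_2$, since $\theta\le1/6$. Therefore
$$\|\mathrm{act}(\Delta)\|_2\le C(\varepsilon+\theta^3\sqrt n).$$

Proposition 7.5 applies with $\rho=Cn(\varepsilon+\theta^3\sqrt n)/\theta$. Lemmas 5.1 and 8.1 then give
$$k\le C\big(1+\varepsilon\sqrt n/\theta+\theta^2n\big).$$
The choice $\theta=\theta_0(\varepsilon/\sqrt n)^{1/3}$ yields $k\le C\big(1+(\varepsilon m)^{2/3}\big)$. ∎

## Appendix A. Proof of Lemma 2.2

Up to a phase, $G^\dagger G'=D_{\mathbf s}U_T$, where $T=S^{-1}S'$ and $\mathbf s=S^{-1}(\mathbf r'-\mathbf r)$. Let $\hat N$ be the photon-number operator. By purification, it suffices to consider pure inputs.

**Part (a).** Let $\varphi$ be an admissible input and put $\tau=\|T-I\|_2\le z\|S-S'\|_2$. We may assume $\tau\le1/2$. Then $\log T$ is Hamiltonian and $\|\log T\|_2\le2\tau$. Up to a phase, $U_T=e^{-i\hat H}$ for a normal-ordered quadratic $\hat H$ whose coefficient matrices have Hilbert–Schmidt norm $O(\tau)$. The standard number-operator estimate gives $\|\hat H\psi\|\le C\tau\|(\hat N+1)\psi\|$, with $C$ independent of $m$.

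Apply this estimate to the part of $\varphi$ with $\hat N+1\le1/\tau$. By Markov's inequality, the rest of $\varphi$ has norm at most $\sqrt{\tau(\bar n+1)}$. Hence
$$\|(e^{-i\hat H}-I)\varphi\|\le C\sqrt{\tau(\bar n+1)}.$$
Also, $\|(D_{\mathbf s}-I)\varphi\|\le\|\mathbf s^\top\Omega\hat{\mathbf R}\,\varphi\|\le|\mathbf s|\sqrt{2\bar n+1}$. The triangle inequality proves (a).

**Part (b).** Normalize the vacuum covariance to $I$. Two pure Gaussian states with covariances $V,V'$ and mean difference $\mathbf d$ have squared overlap [18]
$$\exp\big(-\mathbf d^\top(V+V')^{-1}\mathbf d\big)\prod_{j=1}^m\frac1{\cosh s_j}, \tag{A.1}$$
where $e^{\pm2s_j}$ are the eigenvalues of $V^{-1}V'$.

The vacuum input gives $\prod_j\cosh s_j\le(1-\varepsilon^2)^{-1}$, where $e^{\pm s_j}$ are the singular values of $T$. By the Euler decomposition,
$$\|[\Omega,T]\|_2^2=8\sum_j\sinh^2s_j\le8\big((1-\varepsilon^2)^{-2}-1\big)\le C\varepsilon^2 .$$

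Next put $\lambda=\bar n/\varepsilon^2$. Let $\varphi$ be a pure Gaussian state with mean $\mathbf x$, covariance $V$ and mean photon number at most $\lambda/2$. With a reference qubit, the input
$$\sqrt{1-2\varepsilon^2}\,|0\rangle|0\rangle+\sqrt2\,\varepsilon\,|\varphi\rangle|1\rangle$$
is admissible. Its two outputs have overlap at least $1-\varepsilon^2$ in absolute value, which forces $|\langle\varphi|G^\dagger G'|\varphi\rangle|\ge1/2$. By (A.1),
$$TVT^\top\preceq64V,\qquad\mathbf d^\top V^{-1}\mathbf d\le65\log4,\qquad\text{where }\mathbf d=(T-I)\mathbf x+\mathbf s .$$

Put $E=T-I$. Coherent states with means $\pm\mathbf x$ and $|\mathbf x|^2=\lambda$ give $\|E\|_\infty\le C/\sqrt\lambda$.

For a unit vector $u$, take the squeezed vacuum whose covariance is $1+\lambda$ along $u$, $(1+\lambda)^{-1}$ along $\Omega u$, and $1$ elsewhere. Its mean photon number is at most $\lambda/4$. The two inequalities above give
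$$|(\Omega u)^\top\mathbf s|\le C/\sqrt\lambda,\qquad|u^\top\Omega Eu|\le8/\lambda .$$
Thus $|\mathbf s|\le C/\sqrt\lambda$, and the symmetric part of $\Omega E$ has operator norm at most $8/\lambda$. Since $T$ is symplectic, the antisymmetric part of $\Omega E$ is $-\frac12E^\top\Omega E$, which has norm at most $C/\lambda$. Hence $\|T-I\|_\infty\le C/\lambda$. Multiplying by $S$ gives the remaining two bounds. ∎
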